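# Learning DNF with Missing Attributes: Quasi-Polynomially Many Examples Suffice and Polynomially Many Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free learning of DNF formulas when each attribute of each training example is erased independently with a fixed probability. We prove that polynomially many examples do not suffice at any constant erasure rate: reaching error $0.49$ on monotone $n$-term formulas over $n$ variables takes $n^{\Omega(\log\log n/\log\log\log n)}$ examples, whatever the running time or hypothesis class. We also give a learner that reaches error $\varepsilon$ on all $s$-term formulas from $n^{O(\log(s/\varepsilon))}$ examples. Such a learner has to be improper, since returning at most $s$ terms requires $\exp(\Omega(n^{1/4}))$ examples.

## 1 Introduction

Training data are often incomplete: a test is skipped, a sensor fails, or a field is left blank. In the simplest model of this situation, each attribute is retained independently with probability $q$. The learner sees the retained attributes and the correct label, and must find a rule that is accurate on complete inputs. It can wait for complete examples, but with $n$ attributes this multiplies the sample size by $q^{-n}$.

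Decatur and Gennaro [6] showed in 1995 that several classes avoid this cost, including DNF formulas of constant width. Kou, Wang and Meka [9] recently asked which concept classes can be learned from polynomially many erased examples. They answered the question for halfspaces with a margin, where the cost turns out to be exponential.

To our knowledge, the question has remained open for polynomial-size DNF formulas, the motivating class of PAC learning [14]. With complete examples, $O(sn/\varepsilon)$ examples suffice for $s$ terms, and the only difficulty is computational. With erasures, a long term is almost never seen in full. The probability of any single term can still be estimated [7, 10], but a learner also has to know whether a *union* of terms covers the positive examples. This leads to the question we study: do polynomially many erased examples contain enough information to learn a DNF formula?

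### 1.1 Our contributions

We answer this question in the negative and show that the cost is quasi-polynomial. For every fixed $q\in(0,1)$:

1. **Polynomially many examples do not suffice.** Every learner needs $n^{\Omega(\log\log n/\log\log\log n)}$ examples for monotone $n$-term formulas, even for error $0.49$ (Theorem 3.3). The bound is unconditional.
2. **Quasi-polynomially many examples suffice.** Formulas with $s$ terms of any width are learnable under every distribution from $n^{O(\log(s/\varepsilon))}$ examples (Theorem 3.4).
3. **Two nearby problems are much harder.** Learning DNF properly, and learning ordered lists of terms, each need $\exp(\Omega(n^{1/4}))$ examples (Theorem 5.1).

For unrestricted polynomial-size DNF, we know of no earlier superpolynomial lower bound or quasi-polynomial upper bound in this model. Our two exponents do not match, and our learner is not time-efficient.

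### 1.2 Techniques

Our learner starts with *denoised constraints*. It approximately inverts the noise and keeps the terms that almost never fire on a negative example. Exponentially many terms may remain, so it must select a few whose union covers the rest. The probability of such a union can be hard to estimate. We bound the uncovered probability by a *coverage certificate*, which is quadratic in the terms and can therefore be denoised. Certificates exist because, conditioned on one erased view of the input, the terms lie close on average to a space of quasi-polynomial dimension.

For the lower bound, we build inputs that satisfy exactly one term but, after erasure, resemble signed combinations of inputs that satisfy many terms. Inputs of the second kind say little about any particular term. A gadget based on random partitions achieves this for logarithmically many terms, and a truncated tensor power extends it to superpolynomially many. We then hide a random target formula among these terms.

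### 1.3 Related work

**Missing and noisy attributes.** Shackelford and Volper [12] learn constant-width DNF under random bit flips of known rate. Goldman and Sloan [8] study unknown rates. Decatur and Gennaro [6] handle flips and erasures by simulating statistical queries that read few attributes. Other work assumes the uniform distribution [2] or allows a list of hypotheses [4]. We restrict neither the width nor the distribution.

**Halfspaces with erasures.** The closest work is [9]. It proves that halfspaces with margin $\gamma$ in $\mathbb R^d$ have sample complexity $\exp(\Theta_q(\min\{d,\gamma^{-1/2}\}))$. Its upper bound is attained by a proper learner, and its lower bound compares two instances. Neither approach can give our main theorems (Theorem 5.1 and Remark 3.5).

**Population recovery.** Dvir, Rao, Wigderson and Yehudayoff [7] introduced local inverses of the erasure channel. Moitra and Saks [10] showed that good ones exist for every $q$, and [5, 11] sharpened the bounds. Lemma 3.1 is a version of this known result, which we prove in the form we need. The polynomial-time DNF learners of [7, 10] work in the *restriction access* model, where an example also reveals the simplified formula. Our learner sees only a label.

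**Other techniques we use.** Celis, Huang, Keswani and Vishnoi [3] invert a known attribute-noise matrix to obtain constraints that the target satisfies and all bad classifiers violate. The first step of our learner is a constraint of this kind, as is the elimination of terms in [12]. The interpolation weights in Lemma 3.9 are Špalek's [13], and similar weights are used in [9]. The spectral truncation in Lemma 3.7 is standard in kernel approximation; see, e.g., [1].

## 2 The model

A *term* is a conjunction of literals on distinct variables, viewed as a function $\{0,1\}^n\to\{0,1\}$. There are $3^n$ terms. An $s$-term DNF is a disjunction of at most $s$ terms.

**Definition 2.1 (Erasure noise).** Let $q\in(0,1)$ and $\eta=1-q$. For $x\in\{0,1\}^n$, let $\mathsf E_q(x)$ be the distribution on $\{0,1,*\}^n$ obtained by independently replacing each coordinate of $x$ by $*$ with probability $\eta$.

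**Problem 1 (Learning DNF with missing attributes).** There is an unknown distribution $D$ on $\{0,1\}^n$ and an unknown $s$-term DNF $f$. The learner knows $n,s,q,\varepsilon,\delta$. It receives $N$ independent pairs $(\tilde x,f(x))$, where $x\sim D$ and $\tilde x\sim\mathsf E_q(x)$. With probability at least $1-\delta$, it must output $h:\{0,1\}^n\to\{0,1\}$ with $\Pr_D[h\ne f]\le\varepsilon$.

**Remark 2.2 (Two views from one example).** Put $\rho=q/2$. From $\tilde x\sim\mathsf E_q(x)$ one can generate $y,y'\sim\mathsf E_\rho(x)$ that are independent given $x$. Independently copy each visible coordinate to both views with probability $\rho^2/q$, to each view alone with probability $\rho(1-\rho)/q$, and otherwise to neither.

**Notation.** For a term $T$ and $y\in\{0,1,*\}^n$, let $\ell_T(y)$ be the number of literals of $T$ that are visible and false in $y$. For a signed measure $\mu$ on a cube, write $\|\mu\|=\sum_x|\mu(x)|$ and $\tilde\mu=\sum_x\mu(x)\mathsf E_q(x)$. The map $\mu\mapsto\tilde\mu$ commutes with tensor products and does not increase the norm. The norm is multiplicative under tensor products. Inequalities between measures are pointwise.

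## 3 Framework and main results

### 3.1 Our learning framework

The following lemma lets us denoise a single term.

**Lemma 3.1 (Local inverse).** Let $b\in(0,1)$ and let $k\ge1$ be an integer. There are $g:\mathbb Z_{\ge0}\to[-3^k,3^k]$ and a polynomial $p$ of degree less than $k$ such that, for every integer $\ell\ge0$,
$$\mathbb E\,g(\mathrm{Bin}(\ell,1-b))=b^\ell p(\ell)\qquad\text{and}\qquad\big|b^\ell p(\ell)-\mathbf 1[\ell=0]\big|\le b^k .$$

The learner uses the parameters
$$\alpha=\frac{\varepsilon}{32s},\quad k_1=\Big\lceil\frac1\rho\ln\frac2\alpha\Big\rceil,\quad W^2=\frac{2(n+1)^{k_1}}{\alpha},\quad \beta=\frac{\varepsilon}{40n^2W^2},\quad k_2=\Big\lceil\frac1\rho\ln\frac{8W^2}{\beta}\Big\rceil .$$
Note that $W\ge1$ and $\beta\le\alpha$. Apply Lemma 3.1 with $b=1-\rho$ and $k=k_2$, and set $\widehat T(y)=g(\ell_T(y))$. For $y\sim\mathsf E_\rho(x)$ we have $\ell_T(y)\sim\mathrm{Bin}(\ell_T(x),\rho)$. Hence, for every $x$,
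$$|\widehat T|\le3^{k_2}\qquad\text{and}\qquad\big|\mathbb E[\widehat T(y)\mid x]-T(x)\big|\le\frac{\beta}{8W^2}.\tag{1}$$

**Definition 3.2 (Coverage certificate).** Let $\mathcal T$ be a nonempty set of terms, and let $\mathbb E_T$ and $\mathbb E_{T'}$ denote uniform averages over $\mathcal T$. Consider functions $c_{T,y}:\mathcal T\to\mathbb R$, indexed by $T\in\mathcal T$ and $y\in\{0,1,*\}^n$, with $\mathbb E_{T'}[c_{T,y}(T')^2]\le W^2$. Define
$$\Gamma_T(x)=\mathbb E_{y\sim\mathsf E_\rho(x)}\Big(T(x)-\mathbb E_{T'}\big[c_{T,y}(T')\,T'(x)\big]\Big)^2 .$$
These functions form a *certificate* for $\mathcal T$ if $\mathbb E_T\Gamma_T(x)\le\alpha$ for every $x\in\{0,1\}^n$.

Lemmas 3.7 and 3.8 below attach to every $\mathcal T$ a certificate, a DNF $h_{\mathcal T}$, and estimators $\widehat\Gamma_T$. None of these depends on $D$ or $f$. The learner is as follows.

1. Let $\mathcal T_0$ be the set of terms $T$ for which the empirical mean of $(1-f(x))\widehat T(y)$ is at most $\beta$.
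2. For $i=0,\dots,2n-1$, stop if $\mathcal T_i$ is empty. Otherwise draw a fresh sample and use the certificate for $\mathcal T_i$. Let $\mathcal T_{i+1}$ consist of those $T\in\mathcal T_i$ for which the empirical mean of $\widehat\Gamma_T$ exceeds $3\alpha$.
3. Output the disjunction $h$ of the formulas $h_{\mathcal T_i}$ over all rounds performed.

### 3.2 Main theorems

**Theorem 3.3 (Superpolynomial lower bound).** Fix $q\in(0,1)$ and let $n$ be sufficiently large. Suppose a learner solves Problem 1 with $\varepsilon=0.49$ and $\delta=1/3$ for all distributions and all monotone $n$-term DNFs. Then
$$N\ \ge\ n^{\frac{\ln\ln n}{100\ln\ln\ln n}} .$$

**Theorem 3.4 (Quasi-polynomial upper bound).** Let $n\ge2$, $s\ge1$, $q\in(0,1)$ and $\varepsilon,\delta\in(0,1/2]$. The learner of Section 3.1 solves Problem 1 with
$$N=n^{O(q^{-2}\log(s/\varepsilon))}\log(1/\delta).$$
Its output is a DNF with $n^{O(q^{-1}\log(s/\varepsilon))}$ terms.

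**Remark 3.5 (Two instances are not enough).** Suppose the examples of two instances $(D,f)$ and $(D',f')$ are within total variation distance $\zeta$. Apply Lemma 3.1 with $b=1-q$ and any $k$. Each term of $f'$ then has false-positive probability at most $2(e^{-qk}+3^k\zeta)$ under $(D,f)$, and symmetrically for the terms of $f$. So $f\vee f'$ has error at most $\varepsilon$ on both instances once $\zeta\le(\varepsilon/s)^{C/q}$, for an absolute constant $C$. Theorem 3.3 therefore cannot follow from a two-point argument.

**Remark 3.6 (Bit flips and CNF).** Replacing each $*$ by a random bit turns erasures into flips of rate $\eta/2$. Hence Theorem 3.3 also holds for every known flip rate in $(0,1/2)$. By duality, both theorems have analogues for CNF formulas.

### 3.3 Proof overview and main lemmas

Theorem 3.4 rests on two lemmas. The first ensures that each round removes at least half of the remaining terms. The second ensures that the removed terms are almost covered by the output.

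**Lemma 3.7 (Certificates exist).** Every nonempty set of terms has a certificate.

**Lemma 3.8 (Certificates are sound and can be denoised).** Fix a certificate for $\mathcal T$.

(a) There is a disjunction $h_{\mathcal T}$ of at most $5nW^2$ terms of $\mathcal T$ such that $T(1-h_{\mathcal T})\le4\Gamma_T$ pointwise for all $T\in\mathcal T$.

(b) There are functions $\widehat\Gamma_T(y,y')$, bounded in absolute value by $4W^23^{k_2}$, such that $|\mathbb E[\widehat\Gamma_T\mid x]-\Gamma_T(x)|\le\beta/2$ for all $x$.

Theorem 3.3 rests on three lemmas. For an integer $d\ge2$, put
$$K=\lceil100d^3/\eta\rceil,\qquad w=\lceil24d/\eta\rceil,\qquad\mathcal J=\{2\}\cup\{1,4,9,\dots,d^2\}.$$
A *block* is a group of $w$ variables. An *open* block is all ones. A *closed* block has a single zero in a uniformly random position. Let $B_j$ be the distribution on $K$ blocks in which a uniformly random set $J$ of $j$ blocks is open and the others are closed independently.

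**Lemma 3.9 (Erasures hide whether some block is open).** There are reals $(\lambda_j)_{j\in\mathcal J}$ with $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|\le17$ such that
$$\Big\|\tilde B_0-\sum_{j\in\mathcal J}\lambda_j\tilde B_j\Big\|\le34e^{-d}.$$

The next lemma hides *which* of $m$ terms is satisfied. Its key feature is that the factor $34K$ in (b) does not grow with $m$.

**Lemma 3.10 (Partition gadget).** Let $m\ge8Kd$ be an integer. On $Kw2^m$ variables there are monotone terms $T_1,\dots,T_m$, distributions $P,R_1,\dots,R_m$, and decompositions $R_a=U_a+\Delta_a$ into signed measures, with the following properties. Here $\varphi=\frac1m\sum_aT_a$.

(a) Every point in the support of $R_a$ satisfies $T_a$ and no other $T_b$.

(b) $|U_a|\le34K\,P$ and $|\Delta_a|\le5m\,P$.

(c) $\varphi\ge1/(2K)$ on the support of $U_a$, and $\varphi\ge1/m$ on the support of $\Delta_a$.

(d) $\|U_a\|\le17$ and $\|\tilde\Delta_a\|\le51e^{-d}$.

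(e) The total mass of $U_a$ does not depend on $a$.

The gadget has exponentially many variables, so we can only afford $m=O(\log n)$. We therefore take $r$ copies on disjoint variables. For $\mathbf a\in[m]^r$, let $T_{\mathbf a}$ be the conjunction of the terms $T_{a_i}$ on the respective copies. Let $R_{\mathbf a}=\bigotimes_iR_{a_i}$ and $\Phi=m^{-r}\sum_{\mathbf a}T_{\mathbf a}$.

**Lemma 3.11 (Truncated tensor power).** For integers $r,t\ge1$, put $L=(68K)^r(5m)^t$ and $\tau=68^re^{-dt}$. There is a distribution $P^\star$ supported on $\{\Phi\ge1/L\}$, and there are signed measures $H_{\mathbf a}$ of equal total mass, such that
$$|H_{\mathbf a}|\le L\,P^\star\qquad\text{and}\qquad\|\tilde R_{\mathbf a}-\tilde H_{\mathbf a}\|\le\tau\qquad\text{for all }\mathbf a\in[m]^r .$$

To prove Theorem 3.3, we choose $n$ random indices $\mathbf a$ and put almost all positive mass on their distributions $R_{\mathbf a}$. The learner cannot tell these from the measures $H_{\mathbf a}$. Since $n$ is much larger than $L^2$, the average of the chosen $H_{\mathbf a}$ barely depends on the choice. A small multiple of $P^\star$ leaves room to cancel the remaining dependence.

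## 4 Proofs of the results in Section 3

### 4.1 Proof of Lemma 3.1

Let $g(j)$ be the coefficient of $u^j$ in
$$\psi(u)=(1-b^2)\sum_{i=0}^{k-1}\big(b^2-b(1+b)u\big)^i .$$
Then $|g(j)|\le\sum_{i<k}3^i\le3^k$, and $g(j)=0$ for $j\ge k$. The expectation
$$a_\ell:=\mathbb E\,g(\mathrm{Bin}(\ell,1-b))=\sum_{j<k}g(j)\binom\ell j(1-b)^jb^{\ell-j}$$
is $b^\ell$ times a polynomial in $\ell$ of degree less than $k$.

For $|z|<1/b$, summing over $\ell$ gives $\sum_\ell a_\ell z^\ell=\psi(u)/(1-bz)$, where $u=(1-b)z/(1-bz)$. For this $u$,
$$\theta(z):=b^2-b(1+b)u=b\,\frac{b-z}{1-bz},\qquad1-\theta(z)=\frac{1-b^2}{1-bz}.$$
Therefore $\sum_\ell a_\ell z^\ell=(1-\theta)\sum_{i<k}\theta^i=1-\theta^k$. On the unit circle $|\theta|=b$. By Cauchy's estimate, every Taylor coefficient of $\theta^k$ has absolute value at most $b^k$. ∎

### 4.2 Proof of Lemma 3.7

The families $c=(c_{T,y})$ that obey the norm bound form a compact convex set. For a distribution $\pi$ on $\{0,1\}^n$, the quantity $\mathbb E_{x\sim\pi}\mathbb E_T\Gamma_T(x)$ is continuous, convex in $c$, and linear in $\pi$. By the minimax theorem, it suffices to make it at most $\alpha$ for each fixed $\pi$.

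Draw $x\sim\pi$ and $y\sim\mathsf E_\rho(x)$. For values $y$ of probability zero, set $c_{T,y}=0$. Fix any other $y$, and work in the Hilbert space $L^2(\pi(\cdot\mid y))$. The operator $v\mapsto\mathbb E_T[\langle T,v\rangle T]$ has orthonormal eigenvectors $v_i$ with eigenvalues $\sigma_1\ge\sigma_2\ge\dots\ge0$. Define
$$c_{T,y}(T')=\sum_{i:\,\sigma_i\ge W^{-2}}\frac{\langle T,v_i\rangle\langle T',v_i\rangle}{\sigma_i}.$$
The norm bound holds because $\langle T,T\rangle\le1$ gives
$$\mathbb E_{T'}[c_{T,y}(T')^2]=\sum_{i:\,\sigma_i\ge W^{-2}}\frac{\langle T,v_i\rangle^2}{\sigma_i}\le W^2.$$

Moreover, $\mathbb E_{T'}[c_{T,y}(T')T']$ is the orthogonal projection of $T$ onto the span of these eigenvectors. Put $\kappa=(n+1)^{k_1}$. The squared norm of the residual, averaged over $T$, is
$$\sum_{i:\,\sigma_i<W^{-2}}\sigma_i\ \le\ \frac{\kappa}{W^2}+\sum_{i>\kappa}\sigma_i\ =\ \frac\alpha2+\sum_{i>\kappa}\sigma_i .\tag{2}$$

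Let $V$ be the subspace of polynomials in $x$ of degree less than $k_1$. Its dimension is at most $\kappa$. By the variational characterization of the sum of the largest eigenvalues,
$$\sum_{i>\kappa}\sigma_i\le\mathbb E_T\,\mathrm{dist}(T,V)^2 .$$

Take $p$ from Lemma 3.1 with $b=\sqrt{1-\rho}$ and $k=k_1$. If $\ell_T(y)>0$, then $T$ is zero in our Hilbert space. Otherwise we compare $T$ with $p(\ell_T(x))$, which lies in $V$ because $\ell_T$ is affine on the cube. Thus
$$\mathrm{dist}(T,V)^2\le\mathbf 1[\ell_T(y)=0]\cdot\mathbb E\big[(T(x)-p(\ell_T(x)))^2\,\big|\,y\big].$$
We have $\Pr[\ell_T(y)=0\mid x]=b^{2\ell_T(x)}$. So the average of the right side over $y$ equals
$$\mathbb E_{x\sim\pi}\Big(\mathbf 1[\ell_T(x)=0]-b^{\ell_T(x)}p(\ell_T(x))\Big)^2\le b^{2k_1}\le e^{-\rho k_1}\le\frac\alpha2 .$$
Averaging (2) over $y$ completes the proof. ∎

### 4.3 Proof of Lemma 3.8

(a) Call $x$ *heavy* if $\mathbb E_{T'}T'(x)>1/(4W^2)$. A disjunction of $\lceil4nW^2\rceil\le5nW^2$ independent uniform terms of $\mathcal T$ rejects a given heavy point with probability at most $e^{-n}<2^{-n}$. Hence some such disjunction $h_{\mathcal T}$ accepts all heavy points.

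Suppose $T(x)=1$ and $h_{\mathcal T}(x)=0$. Then $x$ is not heavy. For every $y$, Cauchy–Schwarz gives
$$\big|\mathbb E_{T'}[c_{T,y}(T')T'(x)]\big|\le W\sqrt{\mathbb E_{T'}T'(x)}\le\tfrac12,$$
so $\Gamma_T(x)\ge1/4$. At all other points the claim follows from $\Gamma_T\ge0$.

(b) Fix $y$ and expand the square in Definition 3.2. A product of two terms is a term or is identically zero. The square is thus a linear combination of terms whose coefficients have absolute sum at most $(1+W)^2\le4W^2$. Define $\widehat\Gamma_T(y,y')$ by replacing each term in this combination by its estimator evaluated at $y'$. Since $y$ and $y'$ are independent given $x$, both bounds follow from (1). ∎

### 4.4 Proof of Theorem 3.4

Every statistic used by the learner is bounded by $4W^23^{k_2}$ and has bias at most $\beta/2$. There are at most $2n+1$ samples. Each is used for at most $3^n$ statistics, which are fixed before it is drawn. Give each sample the size
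$$O\big(W^4\,9^{k_2}\,\beta^{-2}\,(n+\log(1/\delta))\big).$$
By Hoeffding's inequality, with probability at least $1-\delta$ every empirical mean is within $\beta$ of its target, namely $\mathbb E_D[(1-f)T]$ or $\mathbb E_D\Gamma_T$. Assume this event.

**Termination.** Each $T\in\mathcal T_{i+1}$ has $\mathbb E_D\Gamma_T>2\alpha$ for the certificate of $\mathcal T_i$. The average of this nonnegative quantity over $\mathcal T_i$ is at most $\alpha$. So $|\mathcal T_{i+1}|\le|\mathcal T_i|/2$. Since $3^n<2^{2n}$, every term of $\mathcal T_0$ is removed in some round.

**False negatives.** Each term $T$ of $f$ has $\mathbb E_D[(1-f)T]=0$ and so belongs to $\mathcal T_0$. In the round that removes it, $\mathbb E_D\Gamma_T\le4\alpha$. By Lemma 3.8(a), $\Pr_D[T=1,h=0]\le16\alpha$. Summing over the terms of $f$ gives $\Pr_D[f=1,h=0]\le\varepsilon/2$.

**False positives.** The output has at most $10n^2W^2$ terms. Each lies in $\mathcal T_0$ and hence has $\mathbb E_D[(1-f)T]\le2\beta$. Thus $\Pr_D[f=0,h=1]\le20n^2W^2\beta=\varepsilon/2$.

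Finally, $\log W$ and $\log(1/\beta)$ are $O(q^{-1}\log n\log(s/\varepsilon))$, and $k_2=O(q^{-2}\log n\log(s/\varepsilon))$. This gives the stated sample and formula sizes. ∎

### 4.5 Proof of Lemma 3.9

**The weights.** Following [13], take the Lagrange weights
$$\lambda_j=\prod_{j'\in\mathcal J\setminus\{j\}}\frac{j'}{j'-j}.$$
Since $|\mathcal J|=d+1$, we have $\sum_j\lambda_jp(j)=p(0)$ for every polynomial $p$ of degree at most $d$. In particular, $\sum_j\lambda_j=1$. For $1\le i\le d$,
$$|\lambda_{i^2}|=\frac{2}{|i^2-2|}\cdot\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le\frac4{|i^2-2|}.$$
These bounds sum to at most $4\big(1+\sum_{i\ge2}\frac1{i(i-1)}\big)=8$. Hence $|\lambda_2|\le9$ and $\sum_j|\lambda_j|\le17$.

**One block.** Let $O$ and $C$ be the laws of an open and a closed block after erasure. If $y\in\{1,*\}^w$ has $\nu$ erasures, then $C(y)=(\nu/w)\,O(y)$. Let $O'$ be $O$ conditioned on $\nu\ge\eta w/2$. By the Chernoff bound, the excluded event has probability at most $e^{-\eta w/8}\le e^{-3d}$. Therefore
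$$\|O-O'\|\le2e^{-3d}\qquad\text{and}\qquad O'\le(4/\eta)\,C.$$
Write $O'=(1+\xi)C$. Then $\mathbb E_C\,\xi=0$ and $\mathbb E_C\,\xi^2\le4/\eta$.

**All blocks.** Let $B'_j$ be $\tilde B_j$ with $O$ replaced by $O'$. For $j\in\mathcal J$,
$$\|\tilde B_j-B'_j\|\le2d^2e^{-3d}\le e^{-d}.\tag{3}$$
Write $\xi_i$ for $\xi$ evaluated on block $i$. The density of $B'_j$ with respect to $\tilde B_0=C^{\otimes K}$ is
$$\mathbb E_J\prod_{i\in J}(1+\xi_i)=\sum_{I\subseteq[K]}\frac{\binom j{|I|}}{\binom K{|I|}}\prod_{i\in I}\xi_i .$$
For $1\le k\le d$, interpolation gives $\sum_j\lambda_j\binom jk=0$. So the density of $\sum_j\lambda_jB'_j-\tilde B_0$ involves only sets with $|I|>d$. The coefficient of such a set has absolute value at most $17(d^2/K)^{|I|}$.

The products $\prod_{i\in I}\xi_i$ are orthogonal under $C^{\otimes K}$. Using Cauchy–Schwarz and $\binom Kk\le(eK/k)^k$, we obtain
$$\Big\|\sum_j\lambda_jB'_j-\tilde B_0\Big\|^2\le17^2\sum_{k>d}\binom Kk\Big(\frac{4d^4}{\eta K^2}\Big)^k\le17^2\sum_{k>d}\Big(\frac{4ed^3}{\eta K}\Big)^k\le17^2e^{-2d}.$$
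The last step uses $4e/100<e^{-2}$. Together with (3), this gives the bound $34e^{-d}$. ∎

### 4.6 Proof of Lemma 3.10

**Construction.** Create one block for each pair $(i,A)$ with $i\in[K]$ and $A\subseteq[m]$. Let $T_a$ be the conjunction of all variables in all blocks $(i,A)$ with $a\in A$.

Draw a uniformly random coloring $\chi:[m]\to[K]$. We define two kinds of distribution. In both, all variables not mentioned are set to one.

- Under $G_j$, the $K$ blocks $(i,\chi^{-1}(i))$ are filled according to $B_j$.
- Under $G_{a,j}$, the $K$ blocks $(i,\chi^{-1}(i)\setminus\{a\})$ are filled according to $B_j$.

In both cases, let $J\subseteq[K]$ be the set of colors whose block is open. With $\Lambda=\sum_j|\lambda_j|\le17$, define
$$R_a=G_{a,0},\qquad U_a=\mathbf 1\Big[\varphi\ge\frac1{2K}\Big]\sum_{j\in\mathcal J}\lambda_jG_{a,j},\qquad\Delta_a=R_a-U_a,$$
$$P=\frac1{2\Lambda}\sum_{j\in\mathcal J}|\lambda_j|\,G_j+\frac1{2m}\sum_{a\in[m]}R_a .$$

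**Properties (a), (c) and (e).** Under $G_{a,j}$, the term $T_a$ is always satisfied. For $b\ne a$, the term $T_b$ is satisfied exactly when $\chi(b)\in J$. Taking $j=0$ gives (a). Property (c) follows from the definition of $U_a$ and the fact that $T_a=1$ on the support of $\Delta_a$. Also,
$$m\varphi\sim1+\mathrm{Bin}(m-1,j/K)\qquad\text{under }G_{a,j}.\tag{4}$$
This law does not depend on $a$, which gives (e).

**Property (b).** Let $j\in\mathcal J$. Generate $G_j$ and $G_{a,j}$ with the same $\chi$, the same $J$ and the same zero positions. If $\chi(a)\in J$, the two constructions close the same blocks and produce the same string.

The string drawn from $G_{a,j}$ does not depend on $\chi(a)$. Given all the other random choices, $\chi(a)\in J$ has probability $j/K$. Therefore $G_j\ge(j/K)\,G_{a,j}$, and
$$|U_a|\le K\sum_j|\lambda_j|\,G_j\le34K\,P.$$
Since $R_a\le2mP$ and $m\ge16K$, we also have $|\Delta_a|\le(2m+34K)P\le5mP$.

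**Property (d).** We have $\|U_a\|\le\Lambda\le17$. Applying Lemma 3.9 for each fixed $\chi$ and averaging gives
$$\Big\|\tilde R_a-\sum_j\lambda_j\tilde G_{a,j}\Big\|\le34e^{-d}.$$
For $j\ge1$, the law in (4) stochastically dominates $\mathrm{Bin}(m,1/K)$. So $G_{a,j}(\varphi<1/(2K))\le e^{-m/(8K)}\le e^{-d}$. The indicator in $U_a$ therefore adds at most $17e^{-d}$ to the error. ∎

### 4.7 Proof of Lemma 3.11

Expanding each factor $R_{a_i}=U_{a_i}+\Delta_{a_i}$ gives $R_{\mathbf a}=\sum_{I\subseteq[r]}X_{\mathbf a,I}$. Here $X_{\mathbf a,I}$ is the tensor product with factor $\Delta_{a_i}$ for $i\in I$ and $U_{a_i}$ for $i\notin I$. Set
$$H_{\mathbf a}=\sum_{|I|\le t}X_{\mathbf a,I}.$$
Its total mass does not depend on $\mathbf a$, by Lemma 3.10(e). By Lemma 3.10(d),
$$\|\tilde R_{\mathbf a}-\tilde H_{\mathbf a}\|\le\sum_{|I|>t}(51e^{-d})^{|I|}\,17^{r-|I|}\le68^re^{-dt}.$$
By Lemma 3.10(b),
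$$|H_{\mathbf a}|\le2^r(34K)^r(5m)^tP^{\otimes r}=L\,P^{\otimes r}.$$

The function $\Phi$ is the product of the values of $\varphi$ on the $r$ copies. Lemma 3.10(c) therefore gives $\Phi\ge(2K)^{-r}m^{-t}\ge1/L$ on the support of $H_{\mathbf a}$.

Let $P^\star$ be $P^{\otimes r}$ conditioned on $\Phi\ge1/L$. This event has positive probability, because each $G_j$ with $j\ge1$ gives positive probability to $\varphi=1$. On this event $P^\star\ge P^{\otimes r}$, so $|H_{\mathbf a}|\le LP^\star$ everywhere. ∎

### 4.8 Proof of Theorem 3.3

**Parameters.** Choose
$$m=\Big\lfloor\frac{\log_2n}4\Big\rfloor,\qquad d=\lceil(\ln m)^2\rceil,\qquad r=\Big\lfloor\frac{\ln n}{16\ln(68K)}\Big\rfloor,\qquad t=\Big\lfloor\frac{\ln n}{16\ln(5m)}\Big\rfloor .$$
Put $M=m^r$ and $\gamma=1/200$. For fixed $q$, both $K$ and $w$ are polylogarithmic in $m$. For large $n$ we therefore have $m\ge8Kd$, and the construction uses $rKw2^m\le\sqrt n$ variables. Fix all other variables to one.

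By the choice of $r$ and $t$, we have $L\le n^{1/8}$ and $68^r\le n$. Since $\ln K=(6+o(1))\ln\ln m$,
$$\ln M=(1+o(1))\frac{\ln n\,\ln\ln n}{96\ln\ln\ln n},\qquad\ln\frac1\tau\ge(1-o(1))\frac{\ln n\,\ln\ln n}{16}.\tag{5}$$

**The random target.** Let $S$ be a list of $n$ independent uniform elements of $[m]^r$, and let $f_S=\bigvee_{\mathbf a\in S}T_{\mathbf a}$. Write $R_S,H_S$ for the averages of $R_{\mathbf a},H_{\mathbf a}$ over this list. Write $\bar R,\bar H$ for their averages over $[m]^r$.

Call $S$ *good* if every $x$ in the support of $P^\star$ satisfies
$$f_S(x)=1\qquad\text{and}\qquad|H_S(x)-\bar H(x)|\le\gamma P^\star(x).$$
There are at most $2^{\sqrt n}$ such points. Each has $\Phi(x)\ge1/L$ and $H_{\mathbf a}(x)/P^\star(x)\in[-L,L]$. By Hoeffding's inequality and a union bound,
$$\Pr[S\text{ is not good}]\le2^{\sqrt n}\Big(e^{-n/L}+2e^{-\gamma^2n/(2L^2)}\Big)=o(1).$$

**The distribution.** For good $S$, define
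$$D_S^+=(1-\gamma)\,(R_S-H_S+\bar H)+\gamma P^\star .$$
Its total mass is one, because all $H_{\mathbf a}$ have the same mass. They all vanish outside the support of $P^\star$, so goodness gives
$$D_S^+\ge(1-\gamma)R_S\ge0.\tag{6}$$
Thus $D_S^+$ is a distribution. It is supported on $f_S^{-1}(1)$, since $R_S$ and $P^\star$ both are.

Let $D_S^-$ be the average of $R_{\mathbf b}$ over all $\mathbf b\notin S$. By Lemma 3.10(a), it is supported on $f_S^{-1}(0)$. Its total variation distance from $\bar R$ is at most $n/M$. Set $D_S=\frac12(D_S^++D_S^-)$.

**The examples barely depend on $S$.** In $D_S^+$, only $R_S-H_S$ depends on $S$, and $\|\tilde R_S-\tilde H_S\|\le\tau$. So for any two good lists, the laws of one labeled erased example are within total variation distance $\tau+n/M$.

**No fixed hypothesis works.** Fix any $h$. By (6),
$$\Pr_{D_S}[h\ne f_S]\ge\tfrac12\Big((1-\gamma)R_S(h=0)+\bar R(h=1)-\frac nM\Big).$$
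The quantity $R_S(h=0)$ is an average of $n$ independent $[0,1]$-valued variables with mean $\bar R(h=0)$. Except with probability $e^{-2\gamma^2n}$ over $S$, it is at least $\bar R(h=0)-\gamma$. In that case the error is at least $\frac12(1-2\gamma-n/M)>0.49$.

**Conclusion.** Fix a good list $S_0$. When the learner runs on examples from $(D_{S_0},f_{S_0})$, its output is independent of $S$. So the probability that $S$ is good and this output has error at most $0.49$ on $(D_S,f_S)$ is at most $e^{-2\gamma^2n}$.

Running the learner on examples from $(D_S,f_S)$ instead changes this probability by at most $N(\tau+n/M)$. The learner's guarantee therefore implies
$$\tfrac23(1-o(1))\le e^{-2\gamma^2n}+N(\tau+n/M).$$
Hence $N\ge1/(2(\tau+n/M))$ for large $n$, and the theorem follows from (5). ∎

## 5 Proper learners and rule lists

A DNF learner is *proper* if it outputs a DNF with at most $s$ terms. A *rule list* is an ordered list of pairs (term, label) with a default label. It returns the label of the first satisfied term.

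**Theorem 5.1 (Limits of Theorem 3.4).** Fix $q\in(0,1)$, $\varepsilon=1/200$ and $\delta=1/3$. Each of the following tasks needs $\exp(\Omega_q(n^{1/4}))$ erased examples:

(a) properly learning $s$-term DNF, for a suitable $s\le n$;

(b) learning rule lists of length at most $n$ with arbitrary hypotheses.

*Proof.* Choose $d=\Theta_q(n^{1/4})$ so that $2Kw+4K+1\le n$. Let $F$ be the $K$-term DNF stating that one of $K$ blocks is open. Split the weights of Lemma 3.9 into positive and negative parts, $\lambda_j=\lambda_j^+-\lambda_j^-$, and put $Z=\sum_j\lambda_j^+\in[1,9]$. Define the distributions
$$\mu_1=\frac1Z\sum_j\lambda_j^+B_j,\qquad\mu_0=\frac1Z\Big(B_0+\sum_j\lambda_j^-B_j\Big).$$
Then $F=1$ on the support of $\mu_1$, and $F=0$ on the support of $B_0$. Also $\mu_0\ge B_0/9$ and $\|\tilde\mu_0-\tilde\mu_1\|\le34e^{-d}$.

For each task we give two instances $(D_b,f_b)$, $b\in\{0,1\}$, whose labeled distributions differ only by exchanging $\mu_0$ and $\mu_1$. Their erased examples are thus within total variation distance $17e^{-d}$. We show that no allowed hypothesis has error at most $\varepsilon$ on both. This forces $17e^{-d}N\ge1/3$.

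(a) Use inputs $(u,z)$ with $z\in\{0,1\}^{4K}$, and split $[4K]$ into halves $I_0,I_1$. Let $f_b=F(u)\vee\bigvee_{i\in I_b}z_i$, which has $s=3K$ terms. Writing $e_i$ for the $i$-th unit vector, let $D_b$ be the equal mixture of:

- $u\sim\mu_0$ and $z=e_i$ for uniform $i\in I_b$ (positive);
- $u\sim\mu_1$ and $z=e_i$ for uniform $i\in I_{1-b}$ (positive);
- $u\sim B_0$ and $z=0$ (negative).

Let $h$ have at most $3K$ terms. Call $i$ *named* if $z_i$ is the only unnegated $z$-literal of some term of $h$. At least $K$ indices are unnamed, so for some $b$ at least a quarter of $I_b$ is unnamed. For unnamed $i$, $h(u,e_i)=1$ implies $h(u,0)=1$. With $\pi=\Pr_{u\sim B_0}[h(u,0)=1]$, the error on instance $b$ is at least
$$\frac\pi3+\frac13\cdot\frac19\cdot\frac14\,(1-\pi)\ge\frac1{108}>\varepsilon.$$

(b) Use inputs $(u,v,z)$ with $z\in\{0,1\}$. Let $f_b$ return $1$ if $F(u)=1$, otherwise $0$ if $F(v)=1$, and otherwise $\mathbf 1[z=b]$. This is a rule list of length $2K+1$. Let $D_b$ be the equal mixture of four product distributions:

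- $(\mu_0,B_0,b)$ and $(\mu_1,B_0,1-b)$, which are positive;
- $(B_0,\mu_0,1-b)$ and $(B_0,\mu_1,b)$, which are negative.

For each value of $z$, both $D_0$ and $D_1$ dominate $1/36$ times the product distribution $(B_0,B_0,z)$. On its support $f_0\ne f_1$. So the two errors of any hypothesis sum to at least $1/18>2\varepsilon$. ∎

## 6 Conclusion, limitations and future work

At every constant erasure rate, polynomial-size DNF formulas cannot be learned from polynomially many examples, but they can be learned from quasi-polynomially many. The cost rises to $\exp(\Omega(n^{1/4}))$ if the learner must be proper or the target is a rule list.

We do not determine the exact exponent. For $n$-term formulas and constant accuracy, it lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log n)$. The lower bound is limited by the $2^m$ factor in the size of the partition gadget, so a smaller gadget would improve it.

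Our learner needs to know $q$, and it searches over exponentially many terms. It would be interesting to obtain a similar sample size in subexponential time, and to handle erasures that depend on the attribute values.

## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[2] N. Bshouty, J. Jackson and C. Tamon. Uniform-distribution attribute noise learnability. *Information and Computation*, 2003.

[3] L. E. Celis, L. Huang, V. Keswani and N. K. Vishnoi. Fair classification with noisy protected attributes: A framework with provable guarantees. arXiv:2006.04778.

[4] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer and N. Xie. List learning with attribute noise. arXiv:2006.06850.

[5] A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

[6] S. Decatur and R. Gennaro. On learning from noisy and incomplete examples. *COLT*, 1995.

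[7] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. *ITCS*, 2012.

[8] S. Goldman and R. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 1995.

[9] Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.

[10] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[11] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[12] G. Shackelford and D. Volper. Learning $k$-DNF with noise in the attributes. *COLT*, 1988.

[13] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[14] L. Valiant. A theory of the learnable. *Communications of the ACM*, 1984.
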